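# Safe Control via On-the-Fly Bandit Exploration at Optimal Sampling Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A system with unknown dynamics can be kept safe without a backup controller if a control barrier function with margin $\epsilon$ is known and data are collected fast enough. The guarantee of Capone et al. (2025) requires learning the entire safe set before the state can reach its boundary. Its sampling frequency is at least of order $\epsilon^{-3}$, and it gives nothing for Matérn-$\nu$ kernels once the state dimension $n$ reaches $2\nu$. We give an algorithm that uses no confidence bounds and lets the barrier value decide when to measure. For every bounded kernel, it is safe with high probability and stops collecting data after $O(\epsilon^{-4})$ measurements. For Matérn kernels and $m$ inputs, it needs a sampling frequency of $O(m^2\epsilon^{-2-2/(2\nu+1)})$, whose exponent does not depend on $n$, and $O(m^2\epsilon^{-2-2(n-1)/(2\nu+n-1)})$ measurements. We prove that both Matérn rates are optimal up to constant factors among controllers that tolerate small errors in the observed state.

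## 1. Introduction

Learning-based safety filters usually accept an input only if it satisfies a barrier condition for every model in a confidence set. When data are scarce, no such input exists. Capone et al. (2025) showed that one can then explore with an upper confidence bound rule and remain safe, even starting from a zero-mean prior.

Their main result (Theorem 3.2 there) asks for an integer $N\gtrsim\epsilon^{-2}\gamma_N^2$, where $\gamma_N$ is the maximal information gain of the kernel, and for a sampling time $\Delta t\lesssim\epsilon/N$. It concludes that the system is safe and collects at most $N$ measurements. (The inequality for $\Delta t$ is printed in the opposite direction. We quote the one used in their proof.)

Two features of this result are costly. First, every exploratory input is charged as if it drove the state toward the boundary at full speed, and all $N$ such inputs may occur in a row. Second, the model must be certified pointwise, which requires roughly $\gamma_N=o(\sqrt N)$.

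Neither is necessary. Safety depends only on the time integral of the barrier derivative, so it is enough for predictions to be accurate on average. Moreover, a single approach to the boundary follows a curve, so only a one-dimensional problem has to be solved quickly. Our contributions are as follows:

1. We present a sampled-data algorithm that is safe and collects finitely many data for every bounded kernel. Its conditions are linear in the information gain, and the factor $\epsilon$ in $\Delta t\lesssim\epsilon/N$ disappears.
2. We show that the sampling frequency depends only on the information gain along a curve, and the amount of data only on the information gain near the boundary.
3. We prove matching lower bounds for Matérn kernels under small state errors, with no logarithmic gap.

| Kernel | Frequency, Capone et al. | Frequency, here | Data, Capone et al. | Data, here |
|---|---|---|---|---|
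| Any bounded kernel | none | $\epsilon^{-4}$ | none | $\epsilon^{-4}$ |
| Squared exponential | $\epsilon^{-3}\log^{2n+2}\frac1\epsilon$ | $\epsilon^{-2}\log^{n+1}\frac1\epsilon$ | $\epsilon^{-2}\log^{2n+2}\frac1\epsilon$ | $\epsilon^{-2}\log^{n+1}\frac1\epsilon$ |
| Matérn, $n<2\nu$ | $\epsilon^{-3-\frac{4n}{2\nu-n}}$ | $\epsilon^{-2-\frac2{2\nu+1}}$ | $\epsilon^{-2-\frac{4n}{2\nu-n}}$ | $\epsilon^{-2-\frac{2(n-1)}{2\nu+n-1}}$ |
| Matérn, $n\ge2\nu$ | none | $\epsilon^{-2-\frac2{2\nu+1}}$ | none | $\epsilon^{-2-\frac{2(n-1)}{2\nu+n-1}}$ |

*Table 1. Dependence on $\epsilon$, under the hypotheses of Corollary 3.2. The Matérn entries for Capone et al. use $\gamma_N=\tilde O(N^{n/(2\nu+n)})$ (Vakili et al., 2021) and omit logarithms.*

Section 2 introduces the setting. Section 3 contains the algorithm and the results, and Section 4 discusses their limits. Sections 5 and 6 review related work and conclude. The proofs are in the appendices.

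## 2. Background and Problem Setting

We study the system
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\mathcal X\subseteq\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m,$$
where $\mathcal X$ is open, $\mathcal U$ is compact, and $f,g$ are unknown and locally Lipschitz. The system is *safe* on a time interval if it stays in $\mathcal C=\{x:h(x)\ge0\}$ throughout that interval. The function $h$ and the constants below are known. The five assumptions are those of Capone et al. (2025).

**Assumption 2.1.** $\|F(x,u)\|\le L$ on $\mathcal X\times\mathcal U$.

**Assumption 2.2.** The set $\mathcal C\subset\mathcal X$ is compact. The function $h$ is continuously differentiable, has $0$ as a regular value, and is $L_h$-Lipschitz on $\mathcal X$.

We are also given a nominal controller $\pi_{\rm nom}:\mathcal X\to\mathcal U$, which need only be measurable.

### 2.1. Control Barrier Functions

Let $H(x,u)=\nabla h(x)^\top F(x,u)$ be the barrier derivative, and put $V=L_hL$, so that $|H|\le V$.

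**Assumption 2.3.** There are $\epsilon>0$ and a strictly increasing, $L_\alpha$-Lipschitz function $\alpha$ with $\alpha(0)=0$ such that $\max_uH(x,u)\ge\epsilon-\alpha(h(x))$ on $\mathcal X$. The initial state satisfies $\alpha(h(x(0)))\ge\epsilon$.

Define the *boundary layer* $\mathcal S=\{x\in\mathcal C:h(x)\le b\}$, where $b=\epsilon/(4L_\alpha)$. Assumption 2.3 gives
$$h(x(0))\ge4b,\qquad V\ge\epsilon,\qquad \max_uH(x,u)\ge\tfrac34\epsilon\quad\text{for }x\in\mathcal S. \tag{1}$$

Our controller acts at the times $t_k=k\Delta t$. It sees an estimate $\hat x_k$ with $\|\hat x_k-x(t_k)\|\le\eta$ and holds an input $u_k$ until $t_{k+1}$. The state error may depend arbitrarily on the past. **The setting of Capone et al. is $\eta=0$.**

To account for holding the input, let
$$\omega(r)=\sup|\nabla h(x')^\top F(x'',u)-H(x,u)|,$$
where the supremum is over $u\in\mathcal U$ and $x,x',x''\in\mathcal C$ with $\|x'-x\|\le r$ and $\|x''-x\|\le r$. By compactness, $\omega(r)\to0$ as $r\to0$.

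### 2.2. Measurements and Gaussian Process Models

After seeing $\hat x_{k+1}$, the controller may request one *measurement* $F(x(t_{k+1}),u_k)+\boldsymbol\xi$. Our upper bounds are unchanged if this reading refers to $t_k$ instead.

**Assumption 2.4.** Each noise vector $\boldsymbol\xi$ is independent of the past, and its $i$-th entry is centered and $\sigma_i$-sub-Gaussian, with $\sigma_i>0$.

**Assumption 2.5.** Writing $z=(x,u)$, the entry $F_i$ has norm at most $B_i$ in the reproducing kernel Hilbert space (RKHS) of
$$\kappa_i(z,z')=\kappa_{f_i}(x,x')+\sum_{j=1}^m u_j\,\kappa_{g_{ij}}(x,x')\,u_j'.$$

We learn only the scalar function $H$. Set
$$B^2=\sum_iB_i^2,\qquad\sigma^2=L_h^2\sum_i\sigma_i^2,\qquad S^2=\sigma^2+V^2,\qquad d=m+2.$$
Taking the direct sum of feature maps shows that $H$ has norm at most $B$ in the RKHS of
$$\kappa(z,z')=\sum_i\partial_ih(x)\,\kappa_i(z,z')\,\partial_ih(x').$$

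If the $q$-th measurement is taken in step $k$, we store the point $z_q=(\hat x_k,u_k)$ and the inner product $y_q$ of the measurement with $\nabla h(\hat x_k)$. By the Hölder and Cauchy–Schwarz inequalities, the noise in $y_q$ is conditionally $\sigma$-sub-Gaussian. For data with Gram matrix $K$, the Gaussian process (GP) mean with regularizer $\lambda$ is $z\mapsto(\kappa(z,z_q))_q^\top(K+\lambda I)^{-1}y$.

For $A\subseteq\mathcal S$, define the information gain
$$\Gamma_l(\lambda,A)=\sup_{z_1,\dots,z_l\in A\times\mathcal U}\log\det(I+K/\lambda).$$
Let $\Gamma_l^{\rm path}(\lambda)$ be its supremum over all $A\subseteq\mathcal S$ that lie within distance $\eta$ of a curve of length at most $L/(4L_\alpha)$. Both quantities are nondecreasing in $l$.

## 3. Safe Control Without Confidence Bounds

The algorithm combines a predictor, a filter, an exploration rule and a measurement rule. All selections are made by fixed measurable rules.

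**Predictor.** Suppose that $q-1$ measurements have been taken. Let $\mu_{0,q}$ be the GP mean of all the data, with regularizer $\lambda_0$. For $1\le j\le q$, let $\mu_{j,q}$ be the GP mean of measurements $j,\dots,q-1$, with regularizer $\lambda_1$. The mean of an empty data set is zero. Let $\bar\mu_{j,q}$ be $\mu_{j,q}$ clipped to $[-V,V]$. With $\theta=1/(16S^2)$, define
$$\hat H_q=\frac{\sum_{j=0}^qW_{j,q}\,\bar\mu_{j,q}}{\sum_{j=0}^qW_{j,q}},\qquad W_{j,q}=\exp\Big(\theta\!\!\sum_{i=\max(j,1)}^{q-1}\!\!\big[(y_i-\hat H_i(z_i))^2-(y_i-\bar\mu_{j,i}(z_i))^2\big]\Big).$$
We write $\hat H$ for the current predictor.

**Filter.** In the boundary layer, the controller treats the prediction as correct and solves
$$\min_{u\in\mathcal U}\|u-\pi_{\rm nom}(\hat x_k)\|\quad\text{s.t.}\quad\hat H(\hat x_k,u)\ge\epsilon/2. \tag{2}$$

**Exploration.** If (2) is infeasible, the gap $G(u)=\frac34\epsilon-\hat H(\hat x_k,u)$ exceeds $\epsilon/4$ for every $u$. Put
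$$\phi(u)=G(u)^{-1/2}\big(1,\;u,\;\hat H(\hat x_k,u)\big)\in\mathbb R^d .$$
The theorem of Kiefer and Wolfowitz (1960), applied in the span of the compact set $\phi(\mathcal U)$, provides a finitely supported distribution $Q$ on $\mathcal U$ such that
$$(c^\top\phi(u))^2\le d\,\mathbb E_Q(c^\top\phi)^2\qquad\text{for all }c\in\mathbb R^d,\ u\in\mathcal U. \tag{3}$$
We draw the input from $P(u)\propto Q(u)/G(u)$. This adapts the reweighted design of Zhu et al. (2022). The last coordinate of $\phi$ is needed because $\hat H$ is not affine in $u$.

**Measurements.** A feasible filter may still be wrong, so we check it when the barrier value is low. Let $w=L_h\eta$ and
$$\rho(s)=\min\{1,\exp(-(s-b/2)/w)\}.$$
For $\eta=0$, this is read as $\rho(s)=\mathbf 1\{s\le b/2\}$.

> **Algorithm 1.** For $k=0,1,2,\dots$:
>
> 1. *Nominal step.* If $h(\hat x_k)>b$, apply $\pi_{\rm nom}(\hat x_k)$ and do not measure.
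> 2. *Filter step.* Otherwise, if (2) is feasible, apply its solution. Then measure with probability $\rho(h(\hat x_{k+1}))$.
> 3. *Exploration step.* Otherwise, apply $u_k\sim P$ and measure.
>
> Update $\hat H$ after each measurement.

Let $K_\eta=\lfloor\exp(b/(4w))\rfloor$ and $T_\eta=K_\eta\Delta t$, with $K_0=T_0=\infty$.

**Theorem 3.1.** *Let Assumptions 2.1–2.5 hold, and let $\delta\in(0,1)$. Choose positive integers $N,M$ and $\lambda_0,\lambda_1>0$ such that, with $\Lambda=\log(11N/\delta)$,*
$$N\ge\frac{10^6d}{\epsilon^2}\Big[\lambda_0B^2+S^2\big(\Gamma_N(\lambda_0,\mathcal S)+\Lambda\big)\Big], \tag{4}$$
$$M\ge\frac{10^6d}{\epsilon^2}\Big[\lambda_1B^2+S^2\big(\Gamma^{\rm path}_M(\lambda_1)+\Lambda\big)\Big]. \tag{5}$$
*Suppose that*
$$\Delta t\le\frac1{4L_\alpha M},\qquad L_h\eta\le\frac b{16},\qquad\omega(L\Delta t+\eta)\le\frac{\epsilon}{250\sqrt d}. \tag{6}$$
*Then, with probability at least $1-\delta$, Algorithm 1 is safe on $[0,T_\eta)$ and takes fewer than $N$ measurements in that interval. In particular, for $\eta=0$ it is safe for all time and stops collecting data after fewer than $N$ measurements.*

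The proof is in Appendix A. The integer $N$ measures the difficulty of learning the whole boundary layer, whereas $M$ measures the difficulty of a single approach to the boundary. Only $M$ enters the sampling time, and the choice $M=N$, $\lambda_1=\lambda_0$ is always admissible.

From here on, $c$ and $C$ denote positive constants independent of $\epsilon$, $m$ and $\delta$. They may depend on $n$, $h$, the kernels, and the other constants in the hypotheses. The meaning of "small $\epsilon$" may also depend on $m$ and $\delta$.

By the *Matérn case* we mean that $n\ge2$, that $\mathcal U$ lies in the Euclidean unit ball, and that all $\kappa_{f_i},\kappa_{g_{ij}}$ equal one Matérn kernel of smoothness $\nu\ge1/2$. Put
$$a_p=2+\frac{2p}{2\nu+p}.$$

**Corollary 3.2.** *Let Assumptions 2.1–2.5 hold. Let $\nabla h$ and $F(\cdot,u)$ be Lipschitz on $\mathcal C$ with a known constant, uniformly in $u$. For small $\epsilon$ and $\eta\le c\epsilon/\sqrt m$, Theorem 3.1 applies with $1/\Delta t=4L_\alpha M$ and each of the following choices.*

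*(a) If $\kappa$ is bounded on $\mathcal C\times\mathcal U$, then $M=N\le Cm^2\epsilon^{-4}$.*

*(b) $M=N$ is any integer with $N\ge Cm\epsilon^{-2}(\sum_i\gamma_{i,N}+\Lambda)$, where $\gamma_{i,N}=\sup\frac12\log\det(I+\sigma_i^{-2}K_i)$ is the maximal information gain of $\kappa_i$ on $\mathcal C\times\mathcal U$.*

*(c) In the Matérn case, $M\le Cm^2\epsilon^{-a_1}$ and $N\le Cm^2\epsilon^{-a_{n-1}}$.*

The proof is in Appendix B. For $\nu=5/2$ and $n=4$, the required frequency drops from order $\epsilon^{-19}$ to $\epsilon^{-7/3}$, and the amount of data from $\epsilon^{-18}$ to $\epsilon^{-11/4}$.

The next result applies to all causal randomized controllers. They may read the state estimate, change the input, and request measurements at any time.

**Theorem 3.3.** *Consider the Matérn case with $\mathcal U$ the unit ball, noise $\mathcal N(0,\sigma_0^2I)$, and $\alpha(s)=s$. There are a smooth $h$, a domain $\mathcal X$, and constants $L,B_i,L_F$, all independent of $\epsilon$ and $m$, with the following property.*

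*Let $p\in\{1,\dots,n-1\}$, let $\epsilon$ be small, and let $\eta\ge C\epsilon^{1+2/(2\nu+p)}$. For every controller, there are a system satisfying Assumptions 2.1–2.5, with $F(\cdot,u)$ being $L_F$-Lipschitz, and a state sensor of accuracy $\eta$, such that*
$$\mathbb P\Big(\text{safe on }[0,\epsilon^{-2(p-1)/(2\nu+p)}]\text{, with at most }cm^2\epsilon^{-a_p}\text{ measurements there}\Big)<\tfrac34 .$$

The proof is in Appendix C. For $p=1$ the interval is $[0,1]$, so a measurement frequency of order $m^2\epsilon^{-a_1}$ is necessary. For $p=n-1$, the theorem shows that order $m^2\epsilon^{-a_{n-1}}$ measurements are necessary before time $\epsilon^{-2}$.

If $\eta\le c\epsilon/\log(1/\epsilon)$ and $\epsilon$ is small, then Corollary 3.2(c) applies and $T_\eta>\epsilon^{-2}$. Hence both of its rates are minimax optimal on the horizon $\epsilon^{-2}$, in $\epsilon$ and in $m$, throughout the range
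$$C\epsilon^{1+2/(2\nu+n-1)}\le\eta\le c\epsilon/\log(1/\epsilon).$$

## 4. Discussion and Limitations

Algorithm 1 keeps the state in $\mathcal C$, but it does not certify the barrier inequality at each instant. Inputs that violate the inequality are paid for by the margin of the others. This is what removes the pointwise learning requirement. Problem (2) can be nonconvex, although the proof allows any feasible point in place of the minimizer.

Because inputs are held constant, (6) requires a bound on $\omega$, which the continuous-time controller of Capone et al. does not use. When $\nabla h$ is Lipschitz, this only asks for $\Delta t\lesssim\epsilon/\sqrt m$ and does not affect the rates. For barriers with very rough gradients, it can be the binding condition.

The upper bounds include exact state observations, but the lower bound does not. With exact states, a controller can form difference quotients and bypass the noisy measurements, and we claim no optimality in that case. Theorem 3.3 shows that such a scheme cannot beat our frequency once the state error reaches order $\epsilon^{1+2/(2\nu+1)}$, a vanishing fraction of the initial distance to the boundary. For $\eta>0$, our guarantee covers a horizon that is exponential in $\epsilon/\eta$, but finite.

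The numerical constants are not optimized, and we report no experiments.

## 5. Related Work

### 5.1. Control Barrier Functions with Learned Models

Barrier-based filters are developed in Ames et al. (2017). The closest work to ours is Capone et al. (2025), from which we take the problem and the idea of exploring when the filter is infeasible. Lederer et al. (2024) obtain feasibility and sampled-data safety through event-triggered GP updates, for systems whose input gain has a known sign. Mesbah and Verginis (2026) learn differential inclusions from difference quotients. Their invariance guarantee applies once the barrier condition is feasible for the learned inclusion. We are not aware of an earlier lower bound on the sampling frequency for the present problem.

### 5.2. Bandits and Online Regression

Inverse gap weighting is due to Abe and Long (1999). Foster and Rakhlin (2020) used it to reduce contextual bandits to online regression, and Zhu et al. (2022) combined it with optimal design. Bounded regret relative to an attainable threshold is a theme of satisficing bandits (Feng et al., 2024). Mixing learners started at different times follows Hazan and Seshadhri (2009). Growing regularizers were used for kernel bandits by Whitehouse et al. (2023), and information gain on small cells by Janz et al. (2020).

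Our lower bound combines Assouad's method with bump constructions like those of Scarlett et al. (2017). The ingredients specific to this paper are the barrier-driven measurement rule and its potential argument, the separation of path and boundary complexity, and a flow that forces any controller through all the bumps.

## 6. Conclusion

Safe control without a backup controller does not require a pointwise certified model. Average prediction accuracy, together with measurements triggered by the barrier value, gives safety from finitely many data for every bounded kernel. For Matérn kernels under small state errors, the optimal frequency is that of a one-dimensional learning problem, and the optimal amount of data is that of an $(n-1)$-dimensional one.

## Appendix A. Proof of Theorem 3.1

We first bound the prediction error on every interval of measurements. We then convert this into a bound on the decrease of the barrier, from which both safety and the data bound follow.

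Write $h_k=h(x(t_k))$ and $\zeta=\epsilon/(250\sqrt d)$. Let $\tau$ be the first $k$ such that $h_k<b/8$, or $N$ measurements were taken before step $k$, or $k=K_\eta$. We consider only steps $k<\tau$, and all processes are stopped at $\tau$.

By (1) and (5), $M\ge16V/\epsilon$. Since $\Delta t\le b/(\epsilon M)$, we have $V\Delta t\le b/16$. Thus, during each step $k<\tau$, the solution exists and satisfies $h\ge b/16$. Since $w\le b/16$, the estimates $\hat x_k,\hat x_{k+1}$ lie in $\mathcal C$, and their barrier values are correct to within $w$. In particular, all stored points lie in $\mathcal S\times\mathcal U$.

### Prediction Error on Intervals

**Lemma A.1.** *Each of the following inequalities holds for all partial sums simultaneously with probability at least $1-\mathrm e^{-\Lambda}$. In (a) and (b), $\xi_q$ is conditionally centered and $\sigma$-sub-Gaussian.*

*(a) For predictable $c_q$: $\ 2\sum c_q\xi_q\le\frac14\sum c_q^2+8\sigma^2\Lambda$.*

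*(b) For predictable $v_q\in[0,1]$: $\ \sum v_q\xi_q^2\le2\sigma^2\sum v_q+4\sigma^2\Lambda$.*

*(c) For adapted $X_q,Y_q\in[0,\bar c]$ with $\mathbb E[X_q\mid\text{past}]\le\mathbb E[Y_q\mid\text{past}]$: $\ \sum X_q\le2\sum Y_q+8\bar c\Lambda$.*

*Proof.* Each claim is Ville's inequality for a product of factors with conditional mean at most one.

For (a), the factor is $\exp(c\xi/(4\sigma^2)-c^2/(32\sigma^2))$.

For (b), use $\mathbb E\exp(v\xi^2/(4\sigma^2))\le(1-v/2)^{-1/2}\le \mathrm e^{v/2}$.

For (c), rescale so that $\bar c=1$. The Cauchy–Schwarz inequality and convexity give
$$\mathbb E\,\mathrm e^{X/8-Y/4}\le\exp\Big(\tfrac12\big[(\mathrm e^{1/4}-1)\mathbb EX-(1-\mathrm e^{-1/2})\mathbb EY\big]\Big)\le1.\qquad\square$$

For $0\le j\le N$, a *$j$-interval* is a set of consecutive measurement indices that starts at $\max(j,1)$. Its *complexity* is
$$R=\lambda B^2+S^2(\Gamma+\Lambda),\qquad\Gamma=\log\det(I+K/\lambda).$$
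Here $K$ is the Gram matrix of the interval, and $\lambda=\lambda_0$ if $j=0$, while $\lambda=\lambda_1$ otherwise.

**Lemma A.2.** *With probability at least $1-(3N+4)\mathrm e^{-\Lambda}$, for every $j$ and every $j$-interval of length $l$,*
$$\sum_q\big(H(z_q)-\hat H_q(z_q)\big)^2\le304R+20\,l\zeta^2 .$$

*Proof.* Write $y_q=y_q^\circ+\xi_q$, where $y_q^\circ$ is the noise-free value. Then $|y^\circ_q|\le V$. By (6), the bias $\beta_q=y^\circ_q-H(z_q)$ satisfies $|\beta_q|\le\zeta$. Put
$$A_q=y_q^\circ-\hat H_q(z_q),\qquad r_q=y_q^\circ-\mu_{j,q}(z_q),\qquad\bar r_q=y_q^\circ-\bar\mu_{j,q}(z_q).$$
All of these are determined before $\xi_q$ is drawn.

*Step 1: a single GP.* Let $\lambda s_q$ be the posterior variance of GP $j$ at $z_q$ before measurement $q$, and let $v_q=s_q/(1+s_q)$. The Cholesky factorization of $I+K/\lambda$ gives $\sum v_q\le\sum\log(1+s_q)=\Gamma$. It also gives the identity of Zhdanov and Kalnishkan (2013):
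$$\sum(1-v_q)(y_q-\mu_{j,q}(z_q))^2=y^\top(I+K/\lambda)^{-1}y=\min_\varphi\Big\{\sum(y_q-\varphi(z_q))^2+\lambda\|\varphi\|_\kappa^2\Big\}.$$
Taking $\varphi=H$ and expanding the squares, we obtain
$$\sum(1-v_q)r_q^2\le\lambda B^2+l\zeta^2+2\sum\xi_q\big(\beta_q-(1-v_q)r_q\big)+\sum v_q\xi_q^2 .$$
Apply Lemma A.1(a) and (b), and use $\frac14(\beta_q-(1-v_q)r_q)^2\le\frac12\zeta^2+\frac12(1-v_q)r_q^2$. This yields
$$\sum(1-v_q)r_q^2\le2\lambda B^2+3l\zeta^2+4\sigma^2\Gamma+24\sigma^2\Lambda .$$
Clipping gives $\bar r_q^2\le\min(r_q^2,4V^2)\le(1-v_q)r_q^2+4V^2v_q$. Hence
$$\sum\bar r_q^2\le2\lambda B^2+3l\zeta^2+4S^2\Gamma+24S^2\Lambda. \tag{7}$$

*Step 2: the weights.* For $j\le q$, put $D_j=\bar\mu_{j,q}(z_q)-\hat H_q(z_q)$ and $x_j=2\theta D_jA_q$. Then $|x_j|\le1/2$ and $x_j^2\le16\theta^2V^2D_j^2$. The weight $W_{j,q}$ is multiplied by $\exp(\theta[2D_j(A_q+\xi_q)-D_j^2])$. The conditional mean of this factor is at most
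$$\exp(x_j-\theta D_j^2+2\theta^2\sigma^2D_j^2)\le\exp(x_j-x_j^2)\le1+x_j .$$
The definition of $\hat H_q$ gives $\sum_{j\le q}W_{j,q}x_j=0$, and the weights with $j>q$ remain equal to one. Therefore $\sum_{j=0}^NW_{j,q}$ is a nonnegative supermartingale that starts at $N+1$. With probability at least $1-\mathrm e^{-\Lambda}$, all weights stay below $(N+1)\mathrm e^\Lambda\le \mathrm e^{2\Lambda}$.

*Step 3: the mixture.* Taking logarithms of this bound on the weights gives, on every $j$-interval,
$$\sum A_q^2\le\sum\bar r_q^2+2\sum\xi_q(\bar r_q-A_q)+32S^2\Lambda .$$
Lemma A.1(a) then gives $\sum A_q^2\le3\sum\bar r_q^2+80S^2\Lambda$. By (7), this is at most $152R+9l\zeta^2$. The claim follows because $H(z_q)-\hat H_q(z_q)=A_q-\beta_q$. We used three events for each $j$, and one for the weights. $\square$

### From Prediction Error to Barrier Decrease

In a filter or exploration step, let $e_k=H(\hat x_k,u_k)-\hat H(\hat x_k,u_k)$. Let $G_k=G(u_k)$ in an exploration step and $G_k=0$ otherwise. Define the *loss*
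$$\ell_k=2e_k^2/\epsilon+G_k\in[0,10V^2/\epsilon],$$
and set $\ell_k=0$ in nominal steps.

In every non-nominal step, $\hat H(\hat x_k,u_k)\ge\epsilon/2-G_k$. Moreover, $|e_k|\le\epsilon/8+2e_k^2/\epsilon$ and $\zeta\le\epsilon/8$. By (6), every such step therefore satisfies
$$h_{k+1}-h_k\ge\Delta t\,\big(H(\hat x_k,u_k)-\zeta\big)\ge\Delta t\,(\epsilon/4-\ell_k). \tag{8}$$

**Lemma A.3.** *In an exploration step, $\mathbb E_PG_k\le(4d/\epsilon)\,\mathbb E_Pe_k^2$.*

*Proof.* Let $e(u)=H(\hat x_k,u)-\hat H(\hat x_k,u)$. Since $H$ is affine in $u$, the function $e/\sqrt G$ is linear in $\phi$. By (1), some $u^*$ satisfies $e(u^*)\ge G(u^*)$. Hence, by (3) and the definition of $P$,
$$\frac\epsilon4\le G(u^*)\le\frac{e(u^*)^2}{G(u^*)}\le d\,\mathbb E_Q\frac{e^2}G=d\,\frac{\mathbb E_Pe^2}{\mathbb E_PG}.\qquad\square$$

**Lemma A.4.** *With probability at least $1-(4N+5)\mathrm e^{-\Lambda}$, for every $j$ and every $j$-interval of length $l$, the steps in which those measurements were taken satisfy*
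$$\sum\ell_k\le3000\,dR/\epsilon+l\epsilon/300 .$$

*Proof.* Exploration steps are always measured, so their measurement index is known before $u_k$ is drawn. For each $j$, apply Lemma A.1(c) to the exploration steps with index at least $\max(j,1)$, taking $X=G_k$, $Y=4de_k^2/\epsilon$ and $\bar c=16dV^2/\epsilon$. Lemma A.3 verifies the hypothesis. Since $8d+2\le9d$, we obtain
$$\sum\ell_k\le\frac{9d}\epsilon\sum e_k^2+\frac{128dV^2\Lambda}\epsilon .$$
Now insert Lemma A.2, and use $9\cdot304+128\le3000$ and $180d\zeta^2\le\epsilon^2/300$. $\square$

### Safety

**Lemma A.5.** *On the event of Lemma A.4, $h_K>b/8$ for every finite $K\le\tau$.*

*Proof.* We may assume $h_K\le3b/8$. Let $k_0$ be minimal such that $h_k\le3b/8$ for all $k_0\le k\le K$. By (1), $k_0\ge1$, and so $h_{k_0}\ge5b/16$. For $k_0\le k<K$, both $h(\hat x_k)$ and $h(\hat x_{k+1})$ are below $b/2$. All these steps are therefore non-nominal and measured.

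Split them into consecutive blocks of $M$ steps, of which the last may be shorter. A block of length $l$ is a $j$-interval for some $j\ge1$. Its states lie within $\eta$ of a piece of the trajectory of length at most $LM\Delta t\le L/(4L_\alpha)$. By (5), its complexity is at most $M\epsilon^2/(10^6d)$. Lemma A.4 gives
$$\sum_{\rm block}(\epsilon/4-\ell_k)\ge\epsilon\,(l/5-M/300).$$
This is positive for a full block. Summing (8), we conclude that
$$h_K\ge\frac{5b}{16}-\frac{\epsilon M\Delta t}{300}\ge\frac{5b}{16}-\frac b{300}>\frac b8.\qquad\square$$

### Counting the Measurements

Let $I_k$ indicate that step $k$ is measured, and let $\rho_k$ be the probability used for this decision. Thus $\rho_k=0$ in nominal steps and $\rho_k=1$ in exploration steps. Both $\rho_k$ and $\ell_k$ are determined before the decision is made. By Lemma A.1(c), with probability at least $1-2\mathrm e^{-\Lambda}$, all partial sums satisfy
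$$\sum I_k\le2\sum\rho_k+8\Lambda,\qquad\sum\rho_k\ell_k\le2\sum I_k\ell_k+80V^2\Lambda/\epsilon. \tag{9}$$

The next lemma is deterministic. It says that the barrier can remain low, and so trigger measurements, only if those measurements reveal losses.

**Lemma A.6.** *For every finite $K\le\tau$,*
$$\sum_{k<K}\rho_k\le\frac{34}\epsilon\sum_{k<K}\rho_k\ell_k+3 .$$

*Proof.* Define
$$\bar\rho(s)=\rho(s)\mathbf 1\{s\le3b/4\},\qquad\psi(s)=-\int_s^\infty\bar\rho,\qquad\bar\rho_k=\bar\rho(h_{k+1}).$$
Since $\bar\rho$ is nonincreasing, $\psi(h_{k+1})-\psi(h_k)\ge\bar\rho_k(h_{k+1}-h_k)$. In a nominal step, $h_{k+1}>7b/8$, so $\bar\rho_k=0$. We also have $\psi\le0=\psi(h_0)$. Summing over $k<K$ and using (8) gives
$$\sum\bar\rho_k\le\frac4\epsilon\sum\bar\rho_k\ell_k. \tag{10}$$

If $w>0$, then $\log\rho$ is $(1/w)$-Lipschitz, so $\rho(h_{k+1})$ and $\rho(h(\hat x_{k+1}))$ differ by a factor of at most $\mathrm e$. If $w=0$, they are equal. Hence $\bar\rho_k\le \mathrm e\rho_k$ in every step. In filter steps we also have $\rho_k\le \mathrm e(\bar\rho_k+1/K_\eta)$, with $1/K_0=0$.

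Since $K\le K_\eta$, (10) shows that the filter steps contribute at most $(4\mathrm e^2/\epsilon)\sum\rho_k\ell_k+\mathrm e$. In an exploration step, $\ell_k\ge\epsilon/4$, so these steps contribute at most $(4/\epsilon)\sum\rho_k\ell_k$. Finally, $4\mathrm e^2+4<34$. $\square$

*Proof of Theorem 3.1.* Lemma A.4 and (9) hold together with probability at least $1-(4N+7)\mathrm e^{-\Lambda}\ge1-\delta$. We work on this event.

Fix a finite $K\le\tau$, and let $l=\sum_{k<K}I_k\le N$. These measurements form a $0$-interval, whose complexity is at most the bracket $R_0$ in (4). By (9), Lemma A.6 and Lemma A.4,
$$l\le\frac{136}\epsilon\sum_{k<K}I_k\ell_k+\frac{5454V^2\Lambda}{\epsilon^2}\le\frac{136}{300}\,l+\frac{410000\,dR_0}{\epsilon^2}.$$
Here we used $\Lambda\ge1$, $V\ge\epsilon$ and $d\ge3$. It follows that $l<10^6dR_0/\epsilon^2\le N$.

Together with Lemma A.5, this rules out the first two causes of stopping. Hence $\tau=K_\eta$. Before time $T_\eta$, the trajectory therefore satisfies $h\ge b/16$, and fewer than $N$ measurements are taken. $\square$

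## Appendix B. Kernel-Dependent Bounds for $M$ and $N$

We first bound the Matérn information gain on sets of dimension $p$.

**Lemma B.1.** *Consider the Matérn case, and let $p\ge1$ be an integer. Suppose that, for each $j=0,\dots,J$, the set $A$ can be covered by $C_A2^{jp}$ balls of radius $2^{-j}$. If $l/\lambda\le m2^{J(2\nu+p)}$, then $\Gamma_l(\lambda,A)\le Cm2^{Jp}$, where $C$ also depends on $C_A$.*

*Proof.* The Matérn kernel has the feature map $\Phi(x)=\mathrm e^{\mathrm is^\top x}\in L^2(\mu)$, where $\mu(ds)\le C(1+\|s\|^2)^{-\nu-n/2}ds$. For a ball of radius $r\le1$ about $x_0$, let $E$ be the span of the functions
$$s^{\mathbf a}\,\mathrm e^{\mathrm is^\top x_0}\,\mathbf 1\{\|s\|\le1/r\},\qquad|\mathbf a|\le\lfloor\nu\rfloor .$$
For $x$ in this ball, Taylor's theorem gives
$$\operatorname{dist}(\Phi(x),E)^2\le\int_{\|s\|\le1/r}(r\|s\|)^{2\lfloor\nu\rfloor+2}\,d\mu+\mu(\|s\|>1/r)\le Cr^{2\nu}.$$

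A feature map of $\kappa$ is $\nabla h(x)\otimes(1,u)\otimes\Phi(x)$. By the covering assumption, the features of $A\times\mathcal U$ lie within squared distance $C2^{-2\nu j}$ of a subspace of dimension at most $D_j=D_02^{jp}$, where $D_0$ is an integer with $m\le D_0\le Cm$. Consequently, the eigenvalues of $K$ beyond the largest $D_j$ sum to at most $Cl2^{-2\nu j}$. We also have $\operatorname{tr}K\le Cl$.

Put $D_{-1}=0$, and let $0\le j\le J$. By Jensen's inequality, the eigenvalues with rank in $(D_{j-1},D_j]$ contribute to $\log\det(I+K/\lambda)$ at most
$$D_j\log\Big(1+\frac{Cl2^{-2\nu j}}{\lambda D_j}\Big)\le Cm2^{jp}(1+J-j).$$
Those beyond rank $D_J$ contribute at most $Cl2^{-2\nu J}/\lambda\le Cm2^{Jp}$. Summing these bounds proves the claim. $\square$

*Proof of Corollary 3.2.* We have $\omega(r)\le Cr$, and (5) implies $\Delta t\le C\epsilon^2/m$. Thus (6) holds for small $\epsilon$ and $c$. It remains to check (4) and (5).

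(a) Take $\lambda_0=\lambda_1=\sqrt N$. Then $\log\det(I+K/\lambda_0)\le\operatorname{tr}K/\lambda_0\le C\sqrt N$, and $\Lambda\le\sqrt N$ for large $N$. It therefore suffices that $N\ge Cm\epsilon^{-2}\sqrt N$.

(b) Take $\lambda_0=\lambda_1=\sigma^2$. We have $K=\sum_iD_iK_iD_i$, where the $D_i$ are diagonal matrices of norm at most $L_h$. Since $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, $\Gamma_N(\sigma^2,\mathcal S)\le2\sum_i\gamma_{i,N}$, which proves the claim. For squared-exponential kernels and fixed $m$, the same subadditivity and Srinivas et al. (2012, Theorem 5) give $\gamma_{i,N}=O(\log^{n+1}N)$. This yields the entry in Table 1.

(c) Use $p=1$ for (5) and $p=n-1$ for (4). Let $r=2^{-J}$ be the largest dyadic number with $r^{2\nu+p}\le\epsilon^2/(6\cdot10^6B^2)$. Since $2\nu+p\ge2$, we have $r\ge c\epsilon$.

The sets defining $\Gamma^{\rm path}$ lie within $C\epsilon$ of a curve of bounded length. Since $0$ is a regular value and $\mathcal C$ is compact, $h(x)\ge c\operatorname{dist}(x,\partial\mathcal C)$ on $\mathcal C$. Hence $\mathcal S$ lies within $C\epsilon$ of the compact $C^1$ hypersurface $\partial\mathcal C$. In both cases the covering hypothesis of Lemma B.1 holds, with $C_A$ independent of $\epsilon$.

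Set
$$l=\lceil C_1m^2\epsilon^{-2}r^{-p}\rceil,\qquad\lambda=lr^{2\nu+p}/m .$$
Take $(M,\lambda_1)=(l,\lambda)$ for $p=1$, and $(N,\lambda_0)=(l,\lambda)$ for $p=n-1$.

Since $d\le3m$, we have $10^6d\epsilon^{-2}\lambda B^2\le l/2$. Lemma B.1 bounds the information gain by $Cmr^{-p}$, with $C$ independent of $C_1$, and $\Lambda\le r^{-p}$ for small $\epsilon$. The remaining terms in (4) and (5) are thus at most $l/2$ if $C_1$ is large enough. Finally, $l\le Cm^2\epsilon^{-a_p}$. $\square$

## Appendix C. Proof of Theorem 3.3

We construct a drift that carries the state along the boundary through many small regions. Each region requires its own unknown input direction. We show that safety requires finding these directions on average, and that doing so takes order $m^2/\epsilon^2$ measurements per region.

### The Family of Systems

Embed the torus $\mathbb T=(\mathbb R/\mathbb Z)^{n-1}$ as a smooth hypersurface $E(\mathbb T)\subset\mathbb R^n$, for instance by iterated revolution of a circle. Let $\mathbf n$ be the inward unit normal. After scaling, $x=E(\theta)+s\,\mathbf n(\theta)$ defines smooth coordinates $(\theta,s)$ for $|s|<1$.

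Choose a smooth $h$ with bounded derivatives that equals $s$ for $|s|\le1/2$, is at least $1/2$ further inside, and is at most $-1/2$ further outside. Let $\mathcal X=\{h>-1/4\}$. The initial state is $(\theta,s)=(0,\epsilon)$. Put
$$J=\big\lfloor\tfrac14\epsilon^{-2/(2\nu+p)}\big\rfloor,\qquad T=J^{p-1},\qquad v=(1,J^{-1},\dots,J^{-(p-1)},0,\dots,0).$$
For small $\epsilon$, we have $J\ge2$, $J\epsilon\le1/4$ and $\epsilon^2J^{2\nu+p}\le1$. It suffices to prove the theorem on the shorter interval $[0,T]$.

Define the centers $\theta_i=(i+\frac12)v/J$ for $0\le i<J^p$. They are $1/J$-separated in the maximum metric of $\mathbb T$. Indeed, let $J^a$ be the largest power of $J$ that divides $i-i'\neq0$. Then $a<p$, and coordinate $a+1$ of $\theta_i-\theta_{i'}$ is a nonzero multiple of $1/J$ modulo one.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals one on $[-\frac14,\frac14]$. Taking coordinates of $\theta-\theta_i$ in $[-\frac12,\frac12)$, let
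$$\varphi_i(\theta,s)=\chi(Js)\prod_{a=1}^{n-1}\chi\big(J(\theta-\theta_i)_a\big).$$
These bumps have disjoint supports. For unit vectors $\vartheta_i\in\{\pm m^{-1/2}\}^m$, define $F$ by
$$\dot\theta=\chi(s)v,\qquad\dot s=\chi(s)(\epsilon-s)-16\epsilon\sum_i\varphi_i(\theta,s)(1-\vartheta_i^\top u),$$
and extend it by zero outside $|s|<1/2$.

**Lemma C.1.** *These systems satisfy Assumptions 2.1–2.5 and are Lipschitz in $x$, with constants independent of $\epsilon$, $m$ and $\vartheta$.*

*Proof.* The speed and Lipschitz bounds follow from $|1-\vartheta_i^\top u|\le2$, the disjointness of the supports, and $J\epsilon\le1/4$.

For $|s|<1/2$ we have $\max_uH=\chi(s)(\epsilon-s)$, and elsewhere $H=0$. In both cases, $\max_uH\ge\epsilon-h$ on $\mathcal X$.

The Matérn RKHS on $\mathbb R^n$ is the Sobolev space of order $\nu+n/2$, with an equivalent norm. If $|c_i|\le1$, then each entry of $\sum_ic_i\varphi_i\mathbf n$ has support of volume at most $CJ^{p-n}$, and its derivatives up to any fixed order $l$ are bounded by $CJ^l$. Its squared Sobolev norm of integer order $l$ is thus at most $CJ^{2l+p-n}$. By interpolation, its squared RKHS norm is at most $CJ^{2\nu+p}$.

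Such a function appears in $f$ with the factor $16\epsilon$, and in each of the $m$ columns of $g$ with the factor $16\epsilon/\sqrt m$. The squared norms therefore sum to at most $C\epsilon^2J^{2\nu+p}\le C$. The remaining part of $f$ has uniformly bounded norm. $\square$

### The Cost of Identifying the Directions

Call $[i/J,(i+1)/J)$ *passage $i$*. As long as the system is safe, we have $0\le s\le\epsilon$ and $\theta(t)=tv$. During passage $i$, the point $\theta(t)$ is within $1/(2J)$ of $\theta_i$, so it meets no other bump. Hence
$$\dot s=\epsilon-s-16\epsilon\,\varphi_i(t)\,(1-\vartheta_i^\top u),\qquad\varphi_i(t):=\varphi_i(tv,0). \tag{11}$$

During passage $i$, let the state sensor report $(tv,s(i/J))$. Since $|\dot s|\le33\epsilon$, its error is at most $33\epsilon/J\le\eta$. After a safety violation, it may report the true state.

We analyze the auxiliary experiment that follows $\theta=tv$, equation (11) and this reporting rule on all of $[0,T]$. It agrees with the true closed loop until safety is violated, so the event in the theorem has the same probability in both. We may also assume that the controller never takes more than $\bar N=cm^2\epsilon^{-a_p}$ measurements, since refusing further requests cannot decrease that probability.

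Draw the $\vartheta_i$ independently and uniformly. Let $n_i$ be the number of measurements in passage $i$. The integral $\mathcal I$ of $\varphi_i(t)$ over passage $i$ does not depend on $i$, and $\mathcal I\ge1/(2J)$. Define the weighted average input
$$\bar u_i=\mathcal I^{-1}\int_{\text{passage }i}\varphi_i(t)u(t)\,dt,\qquad\|\bar u_i\|\le1 .$$

**Lemma C.2.** $\mathbb E[\vartheta_i^\top\bar u_i]\le\big(C\epsilon^2\,\mathbb E[n_i]/m^2\big)^{1/4}$.

*Proof.* Let $\mathcal H$ consist of the controller's random seed, all $\vartheta_{i'}$ with $i'\ne i$, and the observations made before passage $i$ ends. Then $\mathcal H$ determines $\bar u_i$. Nothing that happens before passage $i$ depends on $\vartheta_i$, and neither do the state reports during that passage.

Fix a history, and hence the input $u(\cdot)$. Let $\Delta_j(t)$ be the change in $s(t)$ caused by flipping the sign of coordinate $j$ of $\vartheta_i$. It vanishes at the start of the passage, and (11) gives
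$$\dot\Delta_j=-\Delta_j\pm32\epsilon m^{-1/2}\varphi_i(t)u_j(t).$$
Since $\|u\|\le1$, the vectors $(\Delta_j)_j$ and $(\dot\Delta_j)_j$ have Euclidean norm at most $64\epsilon/\sqrt m$.

The mean of a measurement is $DE(tv)v+s\,D\mathbf n(tv)v+\dot s\,\mathbf n(tv)$. This is affine in $(s,\dot s)$ with bounded coefficients. The squared changes of the mean under the $m$ flips therefore sum to at most $C\epsilon^2/m$.

Let $\mathrm{KL}_j$ be the Kullback–Leibler divergence between the laws of $\mathcal H$ under $\vartheta_i$ and under its $j$-th flip. The chain rule for the Gaussian observations gives
$$\sum_{j=1}^m\mathbb E\,\mathrm{KL}_j\le C\epsilon^2\,\mathbb E[n_i]/m .$$

Let $Y_j=\sqrt m\,\mathbb E[\vartheta_{ij}\mid\mathcal H]\in[-1,1]$. Then $\mathbb E|Y_j|$ is the total variation distance between the laws of $\mathcal H$ given the two signs of $\vartheta_{ij}$. By convexity and Pinsker's inequality, it is at most $(\frac12\mathbb E\,\mathrm{KL}_j)^{1/2}$. Consequently,
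$$\mathbb E[\vartheta_i^\top\bar u_i]\le\mathbb E\big\|\mathbb E[\vartheta_i\mid\mathcal H]\big\|\le\Big(\frac1m\sum_j\mathbb E|Y_j|\Big)^{1/2}\le\Big(\frac1{2m}\sum_j\mathbb E\,\mathrm{KL}_j\Big)^{1/4}.\qquad\square$$

*Proof of Theorem 3.3.* Let $Z=J^{-p}\sum_i\vartheta_i^\top\bar u_i\in[-1,1]$. Suppose that the system is safe on $[0,T]$. Integrating (11), and using $J^p\mathcal I\ge T/2$ and $T\ge1$, gives
$$0\le s(T)\le2\epsilon T-8\epsilon T(1-Z).$$
Thus $Z\ge3/4$. If the controller were safe with probability at least $3/4$ for every $\vartheta$, we would have $\mathbb EZ\ge\frac9{16}-\frac14=\frac5{16}$.

On the other hand, Lemma C.2, Jensen's inequality and $\sum_in_i\le\bar N$ give
$$\mathbb EZ\le\Big(\frac{C\epsilon^2\bar N}{m^2J^p}\Big)^{1/4}.$$
Since $J^p\ge8^{-p}\epsilon^{2-a_p}$, the right-hand side is at most $1/4$ when the constant $c$ in $\bar N$ is small enough. This contradiction proves the theorem. $\square$
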